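# Three Rules Give the Optimal Tail Exponent for Finite Affine Systems of Strong Exponential Stochastic Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Grünwald, Pérez-Ortiz and Mhammedi gave a calculus for combining *exponential stochastic inequalities* (ESIs). We prove a matching lower bound. Take a satisfiable finite list of strong ESIs between affine functions of a random vector, each conditional on an arbitrary set of coordinates, and assume nothing else. As the common scale of the learning rates grows, three of their rules (Hölder's inequality, chaining and antisymmetry) give the exact worst-case tail exponent of every linear statistic, at all thresholds but at most one. The same holds for general ESIs if the corresponding deterministic inequalities are strictly feasible, and it can fail otherwise. For strong ESIs without additive constants, the rules derive every learning rate below the optimal one. If the conditioning sets are nested, a linear program computes that rate. With two non-nested sets it can be irrational, and whether it is at least 1 is undecidable.

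## 1. Introduction

For random variables $X,Y$, a $\sigma$-algebra $\mathcal G$ and a *learning rate* $\eta>0$, write

$$X\trianglelefteq_{\eta,\mathcal G}Y\quad\text{if and only if}\quad \mathbf E[e^{\eta(X-Y)}\mid\mathcal G]\le1\ \text{ a.s.},$$

and drop $\mathcal G$ when it is trivial. This is the strong *exponential stochastic inequality* (ESI). It originates with Koolen et al. (2016) and Grünwald and Mehta (2020). Grünwald, Pérez-Ortiz and Mhammedi (2023; GPM from now on) developed it into a calculus. One combines ESIs much like ordinary inequalities, and only at the end converts the result into the tail bound $P(X\ge Y+s)\le e^{-\eta s}$.

For ordinary linear inequalities, Farkas' lemma guarantees that nonnegative combinations find every linear consequence. The ESI calculus comes with no such guarantee. Combining ESIs usually lowers the learning rate, and the distributions that are extremal for different steps of a derivation need not be compatible. An argument outside the calculus could therefore conceivably obtain a better exponent from the same hypotheses.

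We show that this does not happen when the hypotheses are finitely many strong ESIs between affine functions of the variables. The pattern of conditioning may be arbitrary, and in particular cyclic. The proof turns the failure of the rules to derive a better exponent into a finite tree, and the tree into a counterexample.

**Remark: earlier work.** The closest result we know is due to Blekherman et al. (2022, Theorem 4.2). They show by tropicalization that all pure binomial inequalities between moments on the nonnegative orthant come from log-convexity, and they also allow binomial constraints on the support. After taking logarithms, this is essentially our result for unconditional and almost-sure premises without constants. Our exponentially weighted atoms are the same tropical device. The new difficulty is that a conditional premise must hold on every atom of its $\sigma$-algebra, and points added to repair one premise can violate another.

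Vovk and Wang (2021, 2024) characterize rules for merging arbitrary and sequential e-values, and Ming et al. (2026) combine e-values that are valid given one another. Those works fix the pattern of conditioning and have one premise per variable. Janson (2004) combines Hölder's inequality with independence to obtain upper bounds on dependency graphs. We know of no earlier optimality theorem for arbitrary systems of conditional ESIs.

### 1.1 Overview

Our running example has two variables and four premises:

$$2U\trianglelefteq_{1,\sigma(V)}V,\qquad 2V\trianglelefteq_{1,\sigma(U)}U,\qquad 3U\trianglelefteq_1V,\qquad 3V\trianglelefteq_1U. \tag{1}$$

For which $\eta$ does $U\trianglelefteq_\eta0$ follow? Hölder's inequality applied to the last two premises gives $\eta=2$. Feeding this back into the first two gives $5/2$, then $13/5$, then $34/13$. We will see that the limit $(3+\sqrt5)/2$ is the answer.

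**The lower bound.** Section 2 isolates three of GPM's rules. Our main result, Theorem 5, shows that they determine the worst-case large deviations of every feasible finite affine system of strong ESIs. Without additive constants, an exponent above the supremum of the derivable rates fails even if the tail bound may carry an arbitrary constant factor (Corollary 6).

**From strong to general ESIs.** GPM also define ESIs indexed by functions, which cover subgaussian tails and intermediate fast-rate conditions. Theorem 7 extends the lower bound to these under strict feasibility. Example 3 shows that this condition cannot be dropped.

**The optimal learning rate.** Section 4 concerns strong ESIs without constants. Along a filtration there is an exact Farkas lemma (Theorem 8). With two non-nested conditioning sets, no effective calculus derives all valid conclusions (Theorem 9). Longer proofs are in the appendices.

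## 2. Systems of ESIs and Their Calculus

In this section we fix the form of the hypotheses, state the rules and check that they are sound.

### 2.1 Preliminaries: definitions and notation

Let $X=(X_1,\dots,X_d)$ be a real random vector. No integrability is assumed. For $S\subseteq[d]$ we write $X_S=(X_i)_{i\in S}$ and abbreviate $\trianglelefteq_{\eta,\sigma(X_S)}$ to $\trianglelefteq_{\eta,S}$.

**Definition 1 (System, model).** A *system* is a finite list of *premises* $(g_j,S_j)$, $j\in[m]$, where $g_j:\mathbb R^d\to\mathbb R$ is affine and $S_j\subseteq[d]$. For real $n>0$, we call $X$ an *$n$-model* if

$$g_j(X)\trianglelefteq_{n,S_j}0\qquad\text{for all }j\in[m].$$

A *model* is a $1$-model. The system is *feasible* if $C=\{x:g_j(x)\le0\text{ for all }j\}$ is nonempty. It is *homogeneous* if every $g_j$ is linear.

Individual learning rates are absorbed into the $g_j$. The common factor $n$ plays the role of the sample size in GPM's bounds for averages. Taking $S_j=\emptyset$ gives an unconditional ESI, and $S_j=[d]$ gives an almost-sure inequality. An ESI given any $\sigma$-algebra that makes $X_S$ measurable implies the same ESI given $X_S$, by the tower property.

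In an infeasible system, Farkas' lemma makes some convex combination of the $g_j$ a positive constant. By Hölder's inequality such a system has no $n$-models.

### 2.2 The three rules

**Definition 2 (Derivable functions).** Let $K$ be the smallest set of affine functions that contains $0$ and is closed under the following rules.

- **(H) Hölder.** If $g,g'\in K$ and $\lambda\in[0,1]$, then $\lambda g+(1-\lambda)g'\in K$.
- **(C) Chaining.** If $g\in K$ depends only on $x_{S_j}$, then $g+g_j\in K$.
- **(A) Antisymmetry.** If $g,g'\in K$ and $-\theta g\in K$ for some $\theta>0$, then $g'+rg\in K$ for all $r\in\mathbb R$.

Rule (H) is GPM's Proposition 7, Part 1. Rule (C) is the supermartingale step of their Section 6, and with $g=0$ it gives $g_j\in K$. Rule (A) is the antisymmetry in their Proposition 11.

**Proposition 3 (Soundness).** If $g\in K$, then $g(X)\trianglelefteq_n0$ in every $n$-model.

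**Proof.** For (H), use Hölder's inequality. For (C), condition on $X_{S_j}$. For (A), note that $\theta e^y+e^{-\theta y}\ge1+\theta$, with equality only at $y=0$. Taking expectations at $y=ng(X)$ gives $g(X)=0$ a.s. ∎

In a feasible system, call premise $j$ *tight* if $g_j$ vanishes on $C$. Let $N$ be the linear span of the tight $g_j$, and let $E\supseteq C$ be their common zero set. By averaging points of $C$, we fix $x^\circ\in C$ and $\gamma>0$ such that

$$g_j(x^\circ)\le-\gamma\qquad\text{for every premise that is not tight.} \tag{2}$$

**Proposition 4 (Tight premises).** In a feasible system, $K+N=K$, and every $n$-model lies in $E$ a.s.

**Proof.** Let $j$ be tight. Since $-g_j\le0$ on $C$, Farkas' lemma gives $-g_j=\sum_iy_ig_i-\beta$ with $y_i,\beta\ge0$. Evaluating at $x^\circ$ shows that $\beta=0$. By (H), $-\theta g_j\in K$ for $\theta=1/(1+\sum_iy_i)$. Now apply (A) and its soundness proof. ∎

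## 3. When Can the Calculus Be Improved?

We first treat strong ESIs and then general ones. Fix $c\in\mathbb R^d$ and define

$$J(t)=\sup\{\lambda t-\beta:\ \lambda\ge0,\ \lambda\langle c,\cdot\rangle-\beta\in K\},\qquad I(x)=\sup_{g\in K}g(x).$$

Thus $J(t)$ is the best exponent for the event $\langle c,X\rangle\ge t$ that the rules and Markov's inequality provide. Let $p_n(B)$ be the supremum of $P(X\in B)$ over all $n$-models.

### 3.1 Strong ESIs

**Theorem 5 (Optimality of the calculus).** Every feasible system has the following properties.

1. Every $n$-model satisfies $P(\langle c,X\rangle\ge t)\le e^{-nJ(t)}$. Conversely, suppose that $J(t)<\infty$ and $t'<t$. Then there is an integer $M$ such that, for all large $n$, some $n$-model with at most $M$ values satisfies
$$P(\langle c,X\rangle>t')\ge e^{-nJ(t)}/M.$$
2. For every open $O\subseteq\mathbb R^d$ and every compact $F\subseteq\mathbb R^d$,
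$$\liminf_{n\to\infty}\tfrac1n\log p_n(O)\ge-\inf_OI,\qquad\limsup_{n\to\infty}\tfrac1n\log p_n(F)\le-\inf_FI.$$

The function $J$ is convex and nondecreasing. Part 1 therefore gives $-n^{-1}\log p_n(\{\langle c,\cdot\rangle\ge t\})\to J(t)$, except possibly at the one threshold where $J$ jumps to infinity. Part 2 covers nonconvex events, such as the failure of a bound that is uniform over several predictors.

The proof in Appendix A starts from a point $x$ of the bad event, which receives probability about $e^{-nI(x)}$. If $g_j(x)>0$, we add a much more likely point with the same $S_j$-coordinates, which restores premise $j$ on that atom. Duality shows that rule (C) is the only obstacle to finding such a point. The new point may violate other premises, so we repeat. Small violations are removed by a shift towards $x^\circ$, and this makes the process stop.

Without additive constants the result takes a simple form. Put

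$$\eta^*=\sup\{\eta\ge0:\eta\langle c,\cdot\rangle\in K\}\in[0,\infty].$$

By (H), every rate below $\eta^*$ has a finite derivation.

**Corollary 6 (Optimal learning rate).** For a homogeneous system and $\eta>0$, the following are equivalent.

1. $\eta\le\eta^*$.
2. $\langle c,X\rangle\trianglelefteq_\eta0$ in every model.
3. For some $B<\infty$, every finitely supported model satisfies $P(\langle c,X\rangle>s)\le Be^{-\eta s}$ for all $s>0$.

**Proof.** Proposition 3 and Fatou's lemma give $1\Rightarrow2$. Markov's inequality gives $2\Rightarrow3$.

Suppose that $\eta>\eta^*$. All functions in $K$ are linear, so $J(1)=\eta^*$. Choose $t'\in(\eta^*/\eta,1)$ and take the $n$-model $X$ from Theorem 5. Then $nX$ is a finitely supported model with $P(\langle c,nX\rangle>nt')\ge e^{-n\eta^*}/M$. For large $n$ this contradicts 3. ∎

**Example 1 (The running example).** In (1), rule (H) gives $2U,2V\in K$. Suppose that $\alpha U,\alpha V\in K$ with $\alpha\ge2$. Then (C) gives $2U+(\alpha-1)V\in K$. Mixing this with $3U-V$, with weights $1/\alpha$ and $1-1/\alpha$, gives $(3-1/\alpha)U\in K$. The same holds for $V$. The iteration converges to $\rho=(3+\sqrt5)/2$, which satisfies $\rho=3-1/\rho$.

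Conversely, consider $0$ together with all functions $aU+bV$ such that

$$a+b>0,\qquad a+b/\rho\le\rho,\qquad a/\rho+b\le\rho.$$

This set is convex and contains $3U-V$ and $3V-U$. If it contains $bV$, then $0\le b\le\rho$, so it also contains $2U+(b-1)V$. The same holds with $U$ and $V$ exchanged. Rule (A) applies only to $g=0$. The set therefore contains $K$, and $\eta^*=\rho$.

**Example 2 (Leave-one-out ESIs).** Take variables $Z_1,\dots,Z_k,X_1,\dots,X_k$, and assume $X_i\trianglelefteq_10$ given $(Z_l)_{l\ne i}$ for each $i$. Then $K$ is the convex hull of $0,X_1,\dots,X_k$. The optimal rate for $\sum_iX_i$ is thus $1/k$, as it would be without conditioning.

GPM's Proposition 29 asserts more for i.i.d. $Z_i$. Suppose that $X_{i,\eta}$ satisfies the leave-one-out ESI at rate $\eta$ for each $\eta$ in a finite set $H$. The claim is that $\mathbf E\sum_iX_{i,\hat\eta}\le\mathbf E[(1+\log|H|)/\hat\eta]$ for every random $\hat\eta\in H$.

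This fails for data-dependent $\hat\eta$. Let the $Z_i$ be independent fair signs with product $\chi$, let $H=\{1,2\}$, and put

$$X_{i,1}=\chi-\log\cosh1,\qquad X_{i,2}=(-\chi-\log\cosh1)/2.$$

The hypothesis holds because $\chi$ is a fair sign given any $k-1$ of the $Z_i$. Let $\hat\eta=1$ if $\chi=1$, and $\hat\eta=2$ otherwise. The sum equals $k(1-\log\cosh1)/\hat\eta$, which exceeds $(1+\log2)/\hat\eta$ for $k\ge4$.

### 3.2 General ESIs

An *ESI function* is a continuous, nondecreasing map $u:(0,\infty)\to(0,\infty)$. The general ESI $g_j(X)\trianglelefteq_{nu_j,S_j}0$ means that

$$u_j(\epsilon)\,(g_j(X)-\epsilon)\trianglelefteq_{n,S_j}0\qquad\text{for all }\epsilon>0. \tag{3}$$

We define $n$-models, $K$, $I$ and $J$ from this infinite list of premises as before.

**Theorem 7.** Consider finitely many general ESIs (3) with affine $g_j$. If some point satisfies $g_j(x)<0$ for all $j$, then both parts of Theorem 5 hold.

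**Example 3 (Strict feasibility is needed).** Let $D=V-U$ and $u(\epsilon)=2\epsilon$. Assume $D\trianglelefteq_{nu}0$ and $-D\trianglelefteq_{nu}0$, each both given $U$ and given $V$. The set $\{\lambda D-\beta:\beta\ge\lambda^2/2\}$ contains $0$ and is closed under the three rules. Hence $J(t)\le t^2/2$ for the statistic $D$.

However, the premises make $D$ integrable, with $\mathbf E[D\mid U]=\mathbf E[D\mid V]=0$. So $\mathbf E[D(\arctan V-\arctan U)]=0$. The integrand is positive unless $D=0$, so $D=0$ a.s. The true exponent is infinite for every $t>0$.

## 4. Computing the Optimal Learning Rate

We return to homogeneous systems of strong ESIs. Example 1 reached $\eta^*$ through a limit. We show that a finite certificate exists when the conditioning sets are nested, and that no effective system of certificates exists in general.

### 4.1 Nested conditioning: a Farkas lemma

**Theorem 8.** Consider a homogeneous system with $S_j=F_{s_j}$, where $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_T=[d]$. Let $\eta>0$. Then $\eta\le\eta^*$ if and only if there are $y_{t,j}\ge0$ and $\nu_t\in N$, for $t\in[T]$ and $j\in[m]$, such that:

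1. each $b_t=\nu_t+\sum_jy_{t,j}g_j$ depends only on $x_{F_t}$;
2. $\sum_tb_t=\langle c,\cdot\rangle$;
3. $\sum_{(t,j):\,s_j<r\le t}y_{t,j}\le1/\eta$ for every $r\in[T]$.

If $\eta>\eta^*$, then $\langle c,X\rangle\trianglelefteq_\eta0$ fails in a model with at most $T+1$ values. For rational data, $\eta^*$ is rational or infinite, and it is computable in polynomial time.

In words, each use of a premise occupies a time interval, and $1/\eta^*$ is the least possible peak load.

**Example 4 (Overlapping windows).** Let $(\mathcal F_t)$ be a filtration. Suppose that $Y_j$ is $\mathcal F_{t_j}$-measurable and $Y_j\trianglelefteq_{\eta_j,\mathcal F_{s_j}}0$, with $0\le s_j<t_j$. Take $F_t=\{j:t_j\le t\}$. Conditions 1 and 2 force $y_{t,j}=0$ for $t<t_j$ and $\sum_ty_{t,j}=1/\eta_j$. The optimal rate for $\sum_jY_j$ therefore satisfies

$$\frac1{\eta^*}=\max_r\sum_{j:\,s_j<r\le t_j}\frac1{\eta_j}.$$

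Identical windows give $(\sum_j1/\eta_j)^{-1}$, and disjoint windows give $\min_j\eta_j$. These are the two rates in GPM's Proposition 7.

### 4.2 Two non-nested sets

**Theorem 9.** From a two-counter machine one can compute a homogeneous system with rational coefficients, and a coordinate $Y$, with the following properties.

1. Every premise is unconditional or is conditional on one of two sets of coordinates.
2. $Y\trianglelefteq_10$ holds in every model if and only if the machine does not halt.

Thus it is undecidable whether $\eta^*\ge1$. Moreover, the nonhalting machines are not recursively enumerable (Minsky, 1967). No sound calculus with mechanically checkable proofs can therefore derive all valid conclusions of these systems. The three rules miss at most the endpoint $\eta^*$, and every effective replacement must sometimes miss it too.

## 5. Discussion

For the systems covered by Theorems 5 and 7, a better tail exponent requires more hypotheses. Independence, negative association, nonlinear moment conditions such as Bernstein's, and the knowledge that $X$ is a sample average are all hypotheses that our systems do not express. When they imply conditional ESIs the rules remain sound, but we do not claim that they remain optimal. With additive constants our lower bound is asymptotic, so it leaves room for improvements at fixed $n$.

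Example 3 shows one place where the calculus can be improved: two-sided weak ESIs imply orthogonality relations that the rules do not see. We do not know which further rules would restore optimality there.

## Appendix A. Proofs for Section 3

Fix a feasible system, with $N,E,x^\circ,\gamma$ as in Section 2.2. Lemma 10 turns a finite configuration of points into a model. Lemma 11 supplies the points.

**Lemma 10 (Realization).** Let $\theta\in(0,1)$ and $\epsilon=\theta\gamma/2$. Let $(x_v,h_v)\in E\times[0,\infty)$ be indexed by a nonempty set of at most $M$ nodes. Suppose that for every node $v$ and premise $j$ there is a node $w$ with

$$(x_w)_{S_j}=(x_v)_{S_j}\qquad\text{and}\qquad g_j(x_v)\le\epsilon+h_v-h_w. \tag{4}$$

Draw $v$ with probability proportional to $e^{-nh_v}$, and set $X=(1-\theta)x_v+\theta x^\circ$. If $n\epsilon\ge\log M$, then $X$ is an $n$-model. Node $v$ has probability at least $e^{-nh_v}/M$, and on it $g_j(X)\le h_v$ for all $j$.

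**Proof.** The normalizing sum is at most $M$, which gives the probability bound. If $j$ is tight, then $g_j(X)=0$.

Otherwise, let $B$ be an atom of $\sigma(X_{S_j})$, viewed as a set of nodes, and let $h_B=\min_{v\in B}h_v$. For $v\in B$, the node $w$ in (4) also lies in $B$. Hence $g_j(x_v)\le\epsilon+h_v-h_B$. The right side is nonnegative, so (2) gives

$$g_j(X)\le\epsilon+h_v-h_B-\theta\gamma=h_v-h_B-\epsilon$$

on node $v$. Since $P(v\mid B)\le e^{-n(h_v-h_B)}$, we obtain $\mathbf E[e^{ng_j(X)}\mid B]\le Me^{-n\epsilon}\le1$. ∎

Let $\mathcal A_S$ be the space of affine functions that depend only on $x_S$. Define

$$K_0=N,\qquad K_{k+1}=N+\operatorname{conv}\Big(K_k\cup\bigcup_j\big(g_j+(K_k\cap\mathcal A_{S_j})\big)\Big).$$

Proposition 4 gives $0\in K_k\subseteq K$.

By induction, each $K_k$ is the sum of a polytope and $N$. Indeed, $K_k\cap\mathcal A_{S_j}$ is then a nonempty polyhedron whose recession cone lies in $N$, so it is a polytope plus a subcone of $N$. It follows that $I_k(x)=\sup_{g\in K_k}g(x)$ is nonnegative, is at most $I(x)$, and is finite exactly on $E$.

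**Lemma 11 (Duality).** Let $k\ge0$.

1. For every $x\in E$ and $j\in[m]$, there is $x'\in E$ with $x'_{S_j}=x_{S_j}$ and $g_j(x)+I_k(x')\le I_{k+1}(x)$.
2. If $J(t)<\infty$, there is $x\in E$ with $\langle c,x\rangle\ge t$ and $I_k(x)\le J(t)$.

**Proof.** We use linear programming duality in the following form (Schrijver, 1986). Let $\Pi$ be a polyhedron and $L$ a linear map. If a linear function $f$ has a finite maximum on $\{y\in\Pi:Ly=0\}$, then for some vector $\mu$ that maximum equals $\sup_{y\in\Pi}(f(y)+\langle\mu,Ly\rangle)$. Write affine functions as $g=\langle a,\cdot\rangle-\beta$.

*Part 1.* Maximize $g(x)$ over $g\in K_k$ subject to $a_i=0$ for $i\notin S_j$. This program is feasible, and its value is at most $I_{k+1}(x)-g_j(x)$ by the definition of $K_{k+1}$. By duality, the value equals $\sup_{g\in K_k}g(x+\mu)$ for some $\mu$ with $\mu_{S_j}=0$. Take $x'=x+\mu$. It lies in $E$ because $I_k(x')$ is finite.

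*Part 2.* Maximize $\lambda t-\beta$ over $g\in K_k$ and $\lambda\ge0$ subject to $a-\lambda c=0$. This program is feasible, with value at most $J(t)$. By duality, for some $x$ the value equals

$$\sup_{g\in K_k,\ \lambda\ge0}\big(g(x)+\lambda(t-\langle c,x\rangle)\big).$$

Finiteness forces $\langle c,x\rangle\ge t$ and $x\in E$. The supremum is then $I_k(x)$. ∎

**Proof of Theorem 5.** The upper bound in Part 1 follows from Proposition 3 and Markov's inequality. For the upper bound in Part 2, let $\kappa<\inf_FI$. Finitely many open sets $\{g>\kappa\}$ with $g\in K$ cover $F$, and each has probability at most $e^{-n\kappa}$.

For the lower bounds, we choose $\kappa$, $\theta\in(0,1)$, an integer $k$ and a point $x$, in this order. Throughout, $\epsilon=\theta\gamma/2$ and $k>\kappa/\epsilon$.

- For Part 1, let $O=\{\langle c,\cdot\rangle>t'\}$ and $\kappa=J(t)$. Choose $\theta$ with $(1-\theta)t+\theta\langle c,x^\circ\rangle>t'$. Then take $x$ from Lemma 11, Part 2.
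- For Part 2, fix any $\bar x\in O$ with $\kappa=I(\bar x)<\infty$. If there is none, there is nothing to prove. Choose $\theta$ with $(1-\theta)\bar x+\theta x^\circ\in O$, and take $x=\bar x$.

In both cases, $I_k(x)\le\kappa$ and $(1-\theta)x+\theta x^\circ\in O$.

We grow a tree whose root carries the point $x$. A node $v$ at depth $l$ carries a point $x_v\in E$ and the height $h_v=I_{k-l}(x_v)$. For every $j$ with $g_j(x_v)>\epsilon$, Lemma 11, Part 1, gives $v$ a child $w$ with

$$(x_w)_{S_j}=(x_v)_{S_j},\qquad g_j(x_v)\le h_v-h_w.$$

Heights drop by more than $\epsilon$ along each edge. A node at depth $l$ therefore has $0\le h_v\le\kappa-l\epsilon$, so $l<k$. Hence the index $k-l-1$ needed for its children is nonnegative, and the tree has at most $M=(m+1)^k$ nodes.

Condition (4) holds with $w$ the child for $j$ if there is one, and with $w=v$ otherwise. For large $n$, Lemma 10 gives an $n$-model with at most $M$ values such that

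$$P(X\in O)\ge e^{-n\kappa}/M\qquad\text{and}\qquad g_j(X)\le\kappa\ \text{ for all }j. \tag{5}$$

This proves both lower bounds. ∎

**Proof of Theorem 7.** The upper bounds are unchanged. Choose $x^\circ$ and $\gamma>0$ with $g_j(x^\circ)\le-\gamma$ for all $j$. Take $O$, $\kappa$ and $\theta$ as in the preceding proof, and let

$$O'=\{x:(1-\theta)x+\theta x^\circ\in O\}.$$

In Part 1, $O'=\{\langle c,\cdot\rangle>t''\}$ for some $t''<t$. In Part 2, $O'$ is an open set containing $\bar x$.

Put $\delta=\theta\gamma$, and choose an integer $R$ with $R\delta\ge\delta+\kappa/\min_ju_j(\delta)$. The instances of (3) with $\epsilon\in\{\delta,2\delta,\dots,R\delta\}$ form a finite feasible system. Its functions $I$ and $J$ are no larger than those of the full list.

By (5), for large $n$ this finite system has an $n$-model $X$ with at most $M$ values and $P(X\in O')\ge e^{-n\kappa}/M$, where $M$ does not depend on $n$. Also by (5), $u_j(\delta)(g_j(X)-\delta)\le\kappa$, so $g_j(X)\le R\delta$.

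Let $X'=(1-\theta)X+\theta x^\circ$. Then $P(X'\in O)=P(X\in O')$ and $\sigma(X'_S)=\sigma(X_S)$ for every $S$. Moreover, $g_j(X')\le(1-\theta)g_j(X)-\delta$.

It remains to check (3) for $X'$. If $\epsilon>R\delta$, then $g_j(X')-\epsilon<0$. If $(i-1)\delta<\epsilon\le i\delta$ with $i\le R$, then

$$g_j(X')-\epsilon\le(1-\theta)(g_j(X)-i\delta)\qquad\text{and}\qquad(1-\theta)u_j(\epsilon)\le u_j(i\delta).$$

Conditional Jensen's inequality now gives (3) from the instance $i\delta$ for $X$. ∎

## Appendix B. Proofs for Section 4

**Proof of Theorem 8.** A *scenario* consists of points $x_0,\dots,x_T\in E$ and heights $0=h_0\le\dots\le h_T$ such that, for all $t$ and $j$,

$$(x_t)_{F_t}=(x_T)_{F_t},\qquad g_j(x_t)\le h_t-h_{t\wedge s_j}.$$

We show that both sides of the equivalence are equivalent to

$$\eta\langle c,x_T\rangle\le h_T\quad\text{for every scenario.} \tag{6}$$

*The certificate.* Scenarios form a polyhedral cone in the variables $x_t$ and $\Delta_r=h_r-h_{r-1}\ge0$. By Farkas' lemma, (6) holds exactly when there is an identity

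$$\langle c,x_T\rangle-\frac1\eta\sum_r\Delta_r=\sum_{t,j}y_{t,j}\Big(g_j(x_t)-\sum_{s_j<r\le t}\Delta_r\Big)+\sum_t\nu_t(x_t)+\sum_{t<T}b_t(x_T-x_t)-\sum_r\mu_r\Delta_r.$$

Here $y_{t,j},\mu_r\ge0$, $\nu_t\in N$, and $b_t\in\mathcal A_{F_t}$ is linear. Comparing the coefficients of $x_t$ for $t<T$, of $x_T$, and of $\Delta_r$ gives conditions 1, 2 and 3 respectively. The terms with $t=0$ can be dropped, since $b_0=0$ and they contribute no load.

*If (6) holds, then $\eta\le\eta^*$.* Take a finitely supported model and define

$$D=\frac{e^{\eta\langle c,X\rangle}}{\mathbf E[e^{\eta\langle c,X\rangle}]},\qquad D_t=\mathbf E[D\mid X_{F_t}],\qquad x_t=\mathbf E[D_tX],\qquad h_t=\mathbf E[D_t\log D_t].$$

Then $x_t\in E$ by Proposition 4, and $(x_t)_{F_t}=(x_T)_{F_t}$. Also $h_0=0$, and $h_t$ is nondecreasing by Jensen's inequality.

Let $s=t\wedge s_j$. Jensen's inequality under the density $D_t$ gives

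$$g_j(x_t)-(h_t-h_s)=\mathbf E\Big[D_t\log\frac{D_se^{g_j(X)}}{D_t}\Big]\le\log\mathbf E[D_se^{g_j(X)}]\le0.$$

The last step holds because $D_s$ is a function of $X_{S_j}$ with mean one. So we have a scenario, and (6) gives $\log\mathbf E[e^{\eta\langle c,X\rangle}]=\eta\langle c,x_T\rangle-h_T\le0$. Markov's inequality and Corollary 6 now give $\eta\le\eta^*$.

*If (6) fails, there is a small counterexample.* A violating scenario satisfies (4), with nodes $0,\dots,T$ and $w=t\wedge s_j$ for $v=t$. Choose $\theta$ so small that $\eta\langle c,(1-\theta)x_T+\theta x^\circ\rangle>h_T$, and take $X$ from Lemma 10. For large $n$, the vector $nX$ is a model with at most $T+1$ values. The contribution of node $T$ to $\mathbf E[e^{\eta\langle c,nX\rangle}]$ tends to infinity. In particular, $\eta>\eta^*$.

Finally, the tight premises are found by linear programming, and minimizing the peak load is a linear program of polynomial size. ∎

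**Proof of Theorem 9.** Simulating machines by piecewise linear recurrences, and gates by linear programs, are classical ideas (Siegelmann and Sontag, 1995; Dobkin et al., 1979). Chen (2026) uses alternating conditional resampling and discounting to prove that linear information inequalities are undecidable. Steps 2 and 3 use these two devices too, but none of that paper's results. Below, $\|\cdot\|$ is the $\ell_1$ norm.

*Step 1: a recurrence.* The machine starts with empty counters, in a state other than the halting state. Every nonhalting state either increments a counter, or tests one and decrements it if it is nonzero. We may assume that the machine empties both counters before halting.

Let $z$ have coordinates $c_1,c_2$ for the counters, $s_a$ for each state $a$, and $\alpha_a,\beta_a$ for each test state $a$. If $a$ tests counter $i$, set $\alpha_a'=(s_a-c_i)_+$ and $\beta_a'=s_a$. Further, set

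$$c_i'=c_i+\sum_{a\text{ increments }i}s_a-\sum_{a\text{ tests }i}(\beta_a-\alpha_a).$$

Finally, let $s_b'$ be the sum of $s_a$ over increments leading to $b$, of $\alpha_a$ over zero branches leading to $b$, and of $\beta_a-\alpha_a$ over nonzero branches leading to $b$.

Started from the unit vector $z_0^*$ of the initial state, this recurrence simulates an increment in one step and a test in two. All coordinates stay nonnegative, so the run satisfies $z^*_{k+1}=(Az^*_k)_+$ for an integer matrix $A$.

Rescale $A$ by a positive rational so that $\|Az\|\le\|z\|/2$ for all $z$. This only multiplies each $z_k^*$ by a positive number. If the machine halts, then $z_k^*=0$ for all $k\ge L$, for some $L\ge1$.

Let $w$ be the all-ones vector $\mathbf 1$ with the entry of the halting state changed to $2$. Put

$$R(v)=\sum_{k\ge0}2^{-k}\langle v,z^*_{k+1}\rangle.$$

Then $R(w)-R(\mathbf 1)$ is positive if the machine halts, and zero otherwise.

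*Step 2: a linear relation.* Define

$$\Phi(z,z')=\|(Az)_+\|+\|z'-(Az)_+\|=\sum_i\max\{z_i',\,-z_i',\,2(Az)_i-z_i'\}.$$

Consider triples $\xi=(z,p,q)$, where $p$ has the dimension of $z$ and $q$ is a scalar. Write $\xi\to_\tau\xi'$ if

$$\tau\ge0,\qquad\Phi(z,z')+q'/2\le q,\qquad0\le p\le\tau w+A^\top p'/2.$$

Expanding the maxima turns this into finitely many rational homogeneous linear inequalities $\ell_i(\tau,\xi,\xi')\le0$. Similarly,

$$G(\tau,\xi)=\langle p,Az_0^*\rangle-q-\|z-\tau z_0^*\|$$

is the minimum of finitely many rational linear forms $G_i$.

*Claim A. Every bounded path $\xi_0\to_\tau\xi_1\to_\tau\cdots$ satisfies $G(\tau,\xi_0)\le\tau(R(w)-R(\mathbf 1))$.*

Let $e_k=\|z_k-\tau z_k^*\|$. Since $\|(Az_k)_+-\tau z^*_{k+1}\|\le e_k/2$, the triangle inequality gives $\Phi(z_k,z_{k+1})\ge\tau\|z^*_{k+1}\|+e_{k+1}-e_k$. Hence

$$q_k+e_k\ge\tau\|z^*_{k+1}\|+(q_{k+1}+e_{k+1})/2. \tag{7}$$

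Since $p_k\ge0$ and $z^*_{k+1}=(Az_k^*)_+$, we also have

$$\langle p_k,Az_k^*\rangle\le\langle p_k,z^*_{k+1}\rangle\le\tau\langle w,z^*_{k+1}\rangle+\langle p_{k+1},Az^*_{k+1}\rangle/2. \tag{8}$$

Iterating, and using boundedness, gives $q_0+e_0\ge\tau R(\mathbf 1)$ and $\langle p_0,Az_0^*\rangle\le\tau R(w)$. This proves the claim.

*Claim B. If the machine halts, there is a path $\xi_0\to_1\dots\to_1\xi_L\to_1\xi_L$ on which every $\ell_i$ is strictly negative and $G(1,\xi_0)>0$.*

Take $z_k=z_k^*$ and $\xi_L=0$. Working backwards, let $q_k=\|z^*_{k+1}\|+q_{k+1}/2$. Let $p_k$ equal $w+A^\top p_{k+1}/2$ on the coordinates where $Az_k^*$ is positive, and zero elsewhere.

If the entries of $p_{k+1}$ lie in $[0,4]$, those of $w+A^\top p_{k+1}/2$ lie in $[0,3]$. By induction we have a path. It gives equality in (7) and (8), so $G(1,\xi_0)=R(w)-R(\mathbf 1)>0$.

The point $\xi^\circ=(0,\mathbf 1/2,1)$ satisfies $\ell_i(1,\xi^\circ,\xi^\circ)<0$ for all $i$. Replacing every $\xi_k$ by $(1-\theta)\xi_k+\theta\xi^\circ$, for small $\theta>0$, proves the claim.

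*Step 3: the system.* The variables are two scalars $Y,Z$ and two vectors $U,V$ of the dimension of $\xi$. The premises are, for all $i$,

$$\ell_i(Z,U,V)\trianglelefteq_{1,\sigma(Z,U)}0,\qquad\ell_i(Z,V,U)\trianglelefteq_{1,\sigma(Z,V)}0,\qquad Y\trianglelefteq_1G_i(Z,U).$$

Suppose that the machine does not halt. Take a finitely supported model and a point $(\tau,u)$ in the support of $(Z,U)$. Start a Markov chain at $\Xi_0=u$. Alternately draw $\Xi_{k+1}$ from the law of $V$ given $(Z,U)=(\tau,\Xi_k)$ and from the law of $U$ given $(Z,V)=(\tau,\Xi_k)$.

By Jensen's inequality, $\mathbf E[\ell_i(\tau,\Xi_k,\Xi_{k+1})]\le0$. The means $\mathbf E[\Xi_k]$ therefore form a bounded path, and Claim A gives $G(\tau,u)\le0$. Thus $G(Z,U)\le0$ a.s., and

$$P(Y>s)\le\sum_iP\big(Y-G_i(Z,U)>s\big)\le Be^{-s},$$

where $B$ is the number of forms $G_i$. By Corollary 6, $Y\trianglelefteq_10$ in every model.

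Suppose that the machine halts, and take the path from Claim B. For $\rho>0$, draw a pair of indices $(\iota,\iota')$ with probabilities proportional to the following weights: $1$ on $(L,L)$, and $\rho^{L-k}$ on each of $(k,k+1)$ and $(k+1,k)$ for $0\le k<L$. Set $Z=1$, $U=\xi_\iota$ and $V=\xi_{\iota'}$.

Given that either index equals $k$, the other equals $\min(k+1,L)$ with probability at least $1/(1+\rho)$. The $\ell_i$ are strictly negative along the path. So for small $\rho$, the first two families of premises hold given $\iota$ and given $\iota'$ respectively. By the tower property they hold as stated.

Finally, for $\delta\in(0,1)$ choose a real function $W$ of $\iota$ with $\mathbf E[e^W]=1$ and $\mathbf E[e^W\mathbf 1_{\{\iota=0\}}]=1-\delta$. Set $Y=G(1,U)+W$. Since $Y-G_i(1,U)\le W$, the remaining premises hold. But $\mathbf E[e^Y]\ge(1-\delta)e^{G(1,\xi_0)}>1$ for small $\delta$. ∎
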